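# Ideal Observers for FROC-type Curves and the Price of a Single Rating

Claude

*Autonomous unpublished manuscript*

## Abstract

A free-response study asks a detector for one list of rated marks and summarizes it by a FROC-type curve. We determine what the best such list can achieve, allowing arbitrary dependence among lesions. Suppose that candidate sites are distinct and that every subject is charged a penalty depending on its number of false positives. We prove that, in every image model, one rating rule is optimal at all thresholds if and only if the penalty is concave. This rule can be computed in polynomial time and learned with a convex loss. For any other penalty, even one optimal operating point is NP-hard to compute. Posterior lesion probabilities are always optimal only for the FROC curve. With $d$ sites, serving the FROC curve and the all-subject alternative FROC (AFROC) curve together costs a factor of exact order $\sqrt d$ in false positives. When acceptance regions overlap, an ideal rule need not exist, and the worst-case price of using one list of ratings is exactly the factor $e$. As an application, we show that the usual AFROC curve is maximized by a detector that gives no location information.

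## 1. Introduction

Free-response studies evaluate readers and devices that must both find and locate lesions. Sun, Liu and Zhou (2025) developed confidence intervals for the AFROC curve and its summary indices under the initial-detection-and-candidate-analysis (IDCA) model of Edwards et al. (2002). Their application exposed a difficulty with the indices themselves. The device averaged 0.775 false positives on positive subjects and 0.272 on negative subjects, and the AFROC curve ignores the former. They concluded that several indices should be reported together. This raises a question that comes before inference: which detector does each curve reward?

The curves in use differ mainly in their abscissa. The FROC curve (Bunch et al., 1977) uses the mean number of false positives. The AFROC curve uses the probability of at least one false positive on a negative subject, and the AFROC1 curve uses that probability on all subjects (Chakraborty and Winter, 1990; Chakraborty, 2017). For the ordinary ROC curve, the Neyman–Pearson lemma supplies one score that is optimal at every threshold, and this *ideal observer* is the benchmark for detectors and imaging systems. A free-response analogue must be a *rating rule*, so a mark reported at a strict threshold must remain at every laxer threshold.

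Existing results do not settle when such a rule exists. Khurd and Gindi (2005) found the ideal observer for localizing a single lesion, and Zhou, Li and Anastasio (2020) approximated it by supervised learning. For losses that add over sites, thresholding posterior probabilities is known to be optimal (Müller et al., 2004). The closest work is Khurd, Liu and Gindi (2010). They derived ideal FROC and AFROC decision strategies for multiple lesions, noted their computational complexity, and considered simpler forms that count false positives only on negative images. A Bayes-risk argument of this kind optimizes each operating point separately. It does not by itself show that the optimal reports are nested.

In this article we obtain four results. First, for distinct sites, we characterize the curves that have an ideal rating rule, and those for which the posterior probability is that rule. Second, we give a convex loss whose excess risk controls the whole curve, so the joint posterior of the lesions never has to be estimated. Third, we find the exact order of the conflict between different curves. Finally, for overlapping acceptance regions, we find the sharp price of using ratings. To our knowledge these results are new.

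Several tools are borrowed. The nesting argument is that of Topkis (1978) and Fujishige (1980), and its link with convex minimization appears in Chambolle and Darbon (2009) and Bach (2013). Our loss is a mixture over thresholds in the sense of Schervish (1989). Related losses were used by Yu and Blaschko (2015), and square-root bounds for the ordinary ROC area were proved by Agarwal (2014). The hardness result parallels Cohen et al. (2006). Randomized doubling and the constant $e$ come from online bidding (Chrobak et al., 2008), which we show can be embedded in a detection task with two lesions.

Section 2 gives the notations and assumptions, and Section 3 states the results. Section 4 contains examples. Section 5 returns to the setting of Sun et al., and Section 6 is a discussion. The proofs are in the appendices.

## 2. Notations and Model Assumptions

### 2.1 Notations

A subject has an image $X$ and a finite set $L$ of lesions, with $t=|L|$. There are $d$ candidate sites. A *report* is a set $S$ of marked sites, chosen from $X$ and possibly from independent random numbers. Let $\mathrm{TP}(S)$ be the number of lesions hit by some mark, and $\mathrm{FP}(S)$ the number of marks that hit no lesion. For penalties $c_t(\cdot)$, the *operating point* of $S$ is

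$$x(S)=E\,c_t(\mathrm{FP}(S)),\qquad y(S)=E\,\mathrm{TP}(S).$$

The lesion localization fraction (LLF) is $y/Et$. Up to the scale of the axes, the usual curves are as follows.

| Curve | Penalty $c_t(k)$ |
|---|---|
| FROC | $k$ |
| AFROC1 | $1\{k\ge1\}$ |
| AFROC | $1\{t=0,\ k\ge1\}$ |

The *envelope* is $R^*(x)=\sup\{y(S):x(S)\le x\}$, where a different report may be used for each $x$. It is concave, because reports may be randomized.

A *rating rule* $r$ gives each site a rating $r_s\in[-\infty,\infty]$, and may also be randomized. Unmarked sites have rating $-\infty$. The *reports along $r$* are the sets $\{s:r_s>\zeta\}$ and $\{s:r_s\ge\zeta\}$, together with the mixtures of these two obtained from one uniform random number per subject. These reports are nested. Their operating points form a continuous nondecreasing path, the *curve* of $r$. Mixing joins ties by straight lines, and at $\zeta=-\infty$ it gives the usual terminal segment of the AFROC curve.

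Let $R_r(x)$ be the largest ordinate on the curve with abscissa at most $x$. We call $r$ **ideal** if $R_r=R^*$. An ideal rule maximizes the area, every partial area, and the LLF at every fixed abscissa. We call $r$ **$\rho$-ideal** if $R_r(\rho x)\ge R^*(x)$ for all $x>0$.

For $0<\zeta<1$, a report is *$\zeta$-optimal* if it maximizes $(1-\zeta)y-\zeta x$ among all reports.

### 2.2 Model Assumptions

**A1.** The joint law of $(X,L)$, called the *model*, is arbitrary with $0<Et<\infty$.

**A2.** Each $c_t$ is nondecreasing with $c_t(0)=0$, and $E\,c_t(d)<\infty$. A penalty is *common* if $c_t=c$ for all $t$ and $c$ is not identically zero.

**A3** (distinct sites). $L$ is a set of sites, and a mark hits only a lesion at its own site. Thus $\mathrm{TP}(S)=|S\cap L|$ and $\mathrm{FP}(S)=|S\setminus L|$.

A3 describes well-separated candidates or a fixed partition of the image. It is dropped in Section 3.4. No independence or Poisson assumption is made.

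## 3. Main Results

### 3.1 Existence of the Ideal Observer

Under A3, define

$$p_s=P(s\in L\mid X),\qquad p(S)=\sum_{s\in S}p_s,\qquad C(S)=E\{c_t(|S\setminus L|)\mid X\},$$

$$H_\zeta(S)=\zeta C(S)-(1-\zeta)p(S).$$

A report is $\zeta$-optimal exactly when it minimizes $H_\zeta$ almost surely.

**Theorem 1.** *Assume A1–A3.*

*(a) Let every $c_t$ be concave. Then $H_\zeta$ has a smallest minimizer $A_\zeta$, and the rule*

$$r_s^*=\sup\{\zeta\in(0,1):s\in A_\zeta\},\qquad \sup\emptyset=0,$$

*is ideal in every model. It is computable in time polynomial in $d$ from the $p_s$ and an oracle for $C$.*

*(b) Let $c$ be a common penalty that is not concave. Then some model has no ideal rule. If $c$ is rational-valued, finding a $\zeta$-optimal report is NP-hard, even when $X$ is constant and the law of $L$ is given as a list.*

*(c) For a common penalty $c$, the posterior probabilities $(p_s)$ are ideal in every model if and only if $c$ is linear.*

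The proof is in Appendix A. All three curves in Section 2.1 have concave penalties, so each has an ideal observer. A curve that tolerates one false positive per subject, with $c(k)=1\{k\ge2\}$, need not have one. Part (c) singles out the FROC curve. For every other common penalty, a detector can sometimes gain by not ranking marks according to their probability of being lesions.

### 3.2 A Convex Loss for the Whole Curve

The function $C$ depends on a joint posterior with $2^d$ values, but the ideal rule can be learned without it. For $r\in[0,1]^d$, let $r_{[1]}\ge r_{[2]}\ge\cdots$ be the ratings of the sites outside $L$, and put

$$\ell(r,L)=\sum_{k=1}^{d-t}\{c_t(k)-c_t(k-1)\}\,r_{[k]}^2+\sum_{s\in L}(1-r_s)^2 .$$

For the FROC curve this is the Brier score. For the AFROC1 curve it is

$$\ell(r,L)=\max_{s\notin L}r_s^2+\sum_{s\in L}(1-r_s)^2,$$

so only the highest false positive is charged.

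For an integer $K\ge1$, define the rounded rule $r^{K}_s=\lfloor Kr_s+U\rfloor$. Here $U$ is uniform on $(0,1)$, drawn once per subject and shared by its sites. Let $M=E\,c_t(d-t)+Et$.

**Theorem 2.** *Assume A1–A3 with every $c_t$ concave.*

*(a) The loss $\ell$ is convex in $r$. The rule $r^*$ minimizes $E\,\ell(r,L)$, and every minimizer is ideal.*

*(b) For a $[0,1]$-valued rule $r$, let $\Delta=E\,\ell(r,L)-E\,\ell(r^*,L)$. Then for all $x\ge0$,*

$$R_{r^K}(x+\gamma)\ge R^*(x)-\gamma,\qquad \gamma=\frac{K\Delta}{2}+\frac MK .$$

*If $\Delta>0$ and $K=\lceil\sqrt{2M/\Delta}\,\rceil$, then $\gamma\le2\sqrt{M\Delta}$.*

The proof is in Appendix B. For both AFROC curves $M\le1+Et$, so the bound does not depend on the number of sites. Section 4 shows that the rounding cannot be omitted and that the square root cannot be improved.

### 3.3 One Detector for Several Curves

If several curves are reported, one would like a detector that does well on all of them.

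**Theorem 3.** *Assume A1–A3 and $d\ge2$.*

*(a) In every model, the ideal rule for $c(k)=\sqrt k$ is $\sqrt d$-ideal simultaneously for all common concave penalties.*

*(b) There is a model with at most one lesion per subject in which any rule that is $\rho$-ideal for both the FROC and the AFROC1 curve has $\rho\ge(d-1)/(2\sqrt d)$.*

The proof is in Appendix C. The two curves can therefore demand very different detectors, and $\sqrt d$ is the exact order of the best compromise.

### 3.4 Overlapping Acceptance Regions

In many studies a mark hits every lesion within an acceptance radius. We now allow any fixed relation specifying which sites hit which lesions. The best report with two marks need no longer contain the best report with one mark. The next theorem determines how much this can cost.

**Theorem 4.** *Assume A1 and A2.*

*(a) Let every $c_t$ be concave. For every hit relation, every model and every $\rho>e$, a $\rho$-ideal rule exists.*

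*(b) Let $c$ be a common penalty with $c(1)>0$, and let $\rho<e$. In a Euclidean space of any dimension, let a mark hit the lesions at distance less than $1$. There are a finite set of sites and a model with at most two lesions per subject for which no rule is $\rho$-ideal. Adding further sites does not change this.*

The proof is in Appendix D. For the FROC and AFROC1 curves, the worst-case price of reporting one list of ratings is thus exactly a factor $e$ in the abscissa. It does not grow with the number of sites, the number of lesions or the dimension.

## 4. Examples

**Independent lesions.** Suppose that lesions are independent given $X$, with $1>p_1\ge\dots\ge p_d>0$, and consider the AFROC1 curve. Among sets of size $k$, the first $k$ sites maximize $p(S)$ and minimize $C(S)=1-\prod_{s\in S}p_s$. Take the least concave majorant of the points

$$(1-p_1\cdots p_k,\ \ p_1+\dots+p_k),\qquad k=0,\dots,d,$$

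and let $\sigma_k$ be its slope over the $k$th step. The ratings $\sigma_k/(1+\sigma_k)$ are ideal. Even under independence, a mark's rating depends on the other sites of the subject.

**Rounding is needed.** Let $X$ be constant, with one lesion at a uniformly random site and $d\ge2$. For the AFROC1 curve, $r^*_s=1/2$ at all sites, and the area is $1/2$. An arbitrarily small perturbation that breaks all ties has arbitrarily small $\Delta$. However, its curve passes through $(1-1/d,\,1/d)$ and $(1,\,2/d)$, so its area is at most $2/d$.

**The square root is sharp.** Let $d=1$ and $c(k)=k$, and let $p_1=1/2\pm\eta$ with equal probabilities. The rule $r\equiv1/2$ has $\Delta=\eta^2$, and each of its roundings has a diagonal curve. The envelope contains $(1/4-\eta/2,\ 1/4+\eta/2)$, so any valid $\gamma$ is at least $\sqrt\Delta/2$.

**More information can lower the AFROC area.** Let $Z$ be a fair binary variable and $J$ an independent uniform site, with $d>1/\varepsilon$. If $Z=1$, there is one lesion at a uniform site independent of $J$. If $Z=0$, there is a lesion at $J$ with probability $\varepsilon$, and otherwise no lesion. Two detectors report exact posterior probabilities.

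The first sees only $Z$. It rates all sites $1/d$ when $Z=1$ and $\varepsilon/d$ when $Z=0$, so its AFROC area is $(1+\varepsilon/2)/(1+\varepsilon)$.

The second sees $(Z,J)$. Its highest rating on every negative subject is $\varepsilon>1/d$, so its area is $(\varepsilon/2)/(1+\varepsilon)$.

For $\varepsilon=0.02$, the extra information lowers the area from $0.99$ to $0.01$. By Theorem 1(c), such a reversal cannot occur for the FROC curve.

## 5. Application

We now consider the AFROC curve studied by Sun et al. (2025). Put $m(X)=E(t\mid X)$ and $\pi_0(X)=P(t=0\mid X)$.

**Corollary 1.** *Use the AFROC penalty, and suppose that every possible lesion is hit by some site.*

*(a) The rule that gives all sites the same rating $m(X)/\{m(X)+\pi_0(X)\}$ is ideal. Hence the envelope depends only on the law of $(X,t)$.*

*(b) Take any detector, and replace the rating of each of its marks by the highest rating on that subject. The marks are unchanged, and the new curve is nowhere lower.*

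The proof is in Appendix E. Part (a) shows that the best attainable AFROC curve does not depend on whether the image says anything about lesion locations.

Part (b) bears on the proposal to supplement the area with the lesion discovery rate $p$ and the mean number $\lambda_2$ of false positives on positive subjects. The replacement changes neither quantity, so neither can reveal it.

Its effect is explicit under the IDCA model. Suppose each positive subject has $t$ lesions, and let $\lambda$ be the false positive rate on negative subjects. Let $G$, $F_2$ and $F_3$ be the score distribution functions of true marks, false marks on negative subjects, and false marks on positive subjects. Write $\bar G=1-G$, and similarly for $F_2$ and $F_3$. After the replacement,

$$\mathrm{LLF}(\zeta)=p-pG(\zeta)\{1-p\bar G(\zeta)\}^{t-1}e^{-\lambda_2\bar F_3(\zeta)},$$

because the subtracted term is the probability that a given lesion is marked and no score on its subject exceeds $\zeta$. The false positive fraction remains $1-e^{-\lambda\bar F_2(\zeta)}$. The area therefore increases by

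$$p\lambda\int G\,\bigl[1-(1-p\bar G)^{t-1}e^{-\lambda_2\bar F_3}\bigr]e^{-\lambda\bar F_2}\,dF_2 .$$

One simulation setting of Sun et al. has $t=2$, $p=0.8$, $\lambda=1$, $G=N(2,1)$ and $F_2=N(1,1)$. Numerical integration gives an increase of about $0.06$ when $\lambda_2=0$, and the increase grows with $\lambda_2$. For comparison, their 95% intervals in this setting have half-length $0.058$ with 100 subjects per group and $0.041$ with 200. Discarding the within-subject ranking of the marks can thus raise the area by as much as its margin of error.

## 6. Discussion

For distinct sites and common penalties, concavity determines whether a FROC-type curve always has an ideal observer. It also separates the tractable cases from the NP-hard ones. Linearity determines whether posterior probabilities are always ideal. With overlapping acceptance regions, the worst-case price of ratings is $e$. These results favor the FROC curve when a device is meant to rank marks by their probability of being lesions. When the goal is to avoid any false mark on a subject, Theorem 2 gives the appropriate training loss.

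The AFROC1 abscissa is also the Bayesian familywise error rate. Theorem 1 therefore shows that procedures maximizing the expected number of true discoveries can be chosen nested in the error level, under arbitrary dependence. This fails for the $k$-familywise error rate with $k\ge2$.

The work has limitations. The converse in Theorem 1 concerns common penalties, and we have not classified all penalties that depend on $t$. The bounds in Theorem 3 differ by a factor of about two. Theorem 4(a) is an existence result and does not give an efficient algorithm. The model in Theorem 4(b) allows one mark to hit two lesions, and the sharp constant for the FROC curve when this is excluded remains open.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Suppose that every possible lesion is hit by some site. If $r$ is $[0,1]$-valued and $\{r>\zeta\}$ is $\zeta$-optimal for a dense set of $\zeta\in(0,1)$, then $r$ is ideal.*

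*Proof.* The function $h(\zeta)=\max_S\{(1-\zeta)y(S)-\zeta x(S)\}$ is convex, hence continuous on $(0,1)$. The sets $\{r>\zeta'\}$ converge to $\{r>\zeta\}$ as $\zeta'\downarrow\zeta$, and to $\{r\ge\zeta\}$ as $\zeta'\uparrow\zeta$. By dominated convergence, both limits and their mixtures are $\zeta$-optimal for every $\zeta\in(0,1)$.

A $\zeta$-optimal point satisfies $y=R^*(x)$. These points form a connected part of the curve. Comparison with the empty report shows that $x\to0$ as $\zeta\uparrow1$, and comparison with the full report shows that $y\to Et$ as $\zeta\downarrow0$. Hence $R_r(x)=R^*(x)$ for all $x>0$. The limiting report $\{r\ge1\}$ has abscissa $0$ and ordinate at least $R^*(0)$, which covers $x=0$. ∎

**Part (a).** Concavity makes $S\mapsto c_t(|S\setminus L|)$ submodular. Taking conditional expectations,

$$C(S\cap S')+C(S\cup S')\le C(S)+C(S').$$

Since $p$ is additive, $H_\zeta$ is submodular. Its minimizers are therefore closed under intersection, and $A_\zeta$ exists.

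Let $\zeta<\zeta'$, and put $\mu=(1-\zeta)/\zeta$ and $\mu'=(1-\zeta')/\zeta'<\mu$. With $S=A_\zeta$ and $S'=A_{\zeta'}$,

$$(C-\mu'p)(S\cap S')+(C-\mu p)(S\cup S')\le(C-\mu'p)(S')+(C-\mu p)(S)-(\mu-\mu')p(S'\setminus S).$$

Each term on the left is at least the corresponding minimum on the right. Thus $S\cap S'$ minimizes $H_{\zeta'}$, and the minimality of $S'$ gives $A_{\zeta'}\subseteq A_\zeta$.

It follows that $r^*$ is a supremum over rational $\zeta$, hence measurable, and that

$$\{r^*>\zeta\}\subseteq A_\zeta\subseteq\{r^*\ge\zeta\}.$$

For all but countably many $\zeta$, the outer sets agree almost surely. Lemma 1 shows that $r^*$ is ideal.

A submodular function can be minimized in polynomial time from a value oracle (Grötschel, Lovász and Schrijver, 1981). The smallest minimizer is found by testing, for each site, whether excluding it raises the minimum. By nestedness, $\min_SH_\zeta(S)$ is concave and piecewise linear in $\zeta$, with at most $d+1$ pieces. Minimizing at the intersection of two known supporting lines either finds a new one or confirms a breakpoint. So $O(d)$ evaluations of $A_\zeta$ determine $r^*$.

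**Part (b).** Choose $k\ge1$ with $\delta=c(k+1)-2c(k)+c(k-1)>0$. Put $a=c(k)-c(k-1)\ge0$, so that $c(k+1)-c(k)=a+\delta>0$.

Take a graph and numbers $m_v\ge a\deg(v)$ on its vertices. The vertices will be sites. For an integer $N$, form the following weighted sets $T$, each of size $k+1$.

- For each edge, form $N$ sets of weight $w_T=1/N$. Each consists of the two endpoints and $k-1$ new *padding* sites.
- For each vertex $v$, form $N$ sets of weight $w_T=\{m_v-a\deg(v)\}/\{N(a+\delta)\}$. Each consists of $v$ and $k$ new padding sites.

Let $X$ be constant. With probability $\varepsilon w_T$, the lesions occupy all sites outside $T$. With the remaining probability they occupy all sites. For a fixed set $S$ and $\mu>0$,

$$\frac{x(S)-\varepsilon\mu\,y(S)}{\varepsilon}=J_\mu(S)+\varepsilon\mu\sum_Tw_T|S\cap T|,\qquad J_\mu(S)=\sum_Tw_Tc(|S\cap T|)-\mu|S|. \tag{1}$$

Choose $N$ so that $w_Tc(k+1)\le\mu/2$ for all $T$. Then choose $\varepsilon$ so that $\varepsilon\sum_T w_T\le1$ and the last term in (1) is always below $\min(\mu,\delta)/4$.

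Each padding site lies in only one $T$, so adding it lowers $J_\mu$ by at least $\mu/2$. Every minimizer of (1) therefore contains all padding sites. If $S$ consists of the padding and a vertex set $Q$, then

$$J_\mu(S)=\text{constant}+\sum_{v\in Q}(m_v-\mu)+\delta\cdot\#\{\text{edges inside }Q\}. \tag{2}$$

In both uses below, the values of (2) differ by multiples of $\delta/2$. Hence minimizers of (1) also minimize (2).

For nonexistence, take the path $1-2-3$, with $m_2=m:=2a+\delta$ and $m_1=m_3=m+\delta/2$. The unique minimizer of (2) is $\{2\}$ for $\mu=m+\delta/2$, and $\{1,3\}$ for $\mu=m+3\delta/2$. Choose $N$ and $\varepsilon$ to suit both values of $\mu$. An ideal rule must reach both operating points. By uniqueness, the corresponding reports must almost surely be these two sets, together with the padding. They are not nested, which is a contradiction.

For hardness, take any graph, with all $m_v=m:=a\max_v\deg(v)+\delta$ and $\mu=m+\delta/2$. Up to a constant, (2) equals $\delta(\#\{\text{edges inside }Q\}-|Q|/2)$. Deleting an endpoint of an edge inside $Q$ lowers this value, so its minimizers are the maximum independent sets. Both $N$ and $1/\varepsilon$ can be taken polynomial in the size of the graph. Minimizing (1) is the same as finding a $\zeta$-optimal report with $(1-\zeta)/\zeta=\varepsilon\mu$, so that problem is NP-hard.

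**Part (c).** If $c(k)=\kappa k$, then $H_\zeta$ is additive and $r^*_s=p_s/\{p_s+\kappa(1-p_s)\}$. This is a strictly increasing function of $p_s$, so $(p_s)$ is ideal.

If $c$ is not concave, part (b) applies. If $c$ is concave but not linear, there are $k$ and $\eta>0$ with $(1+\eta)c(k)<kc(1)$. Take sites $0,1,\dots,k$ and a constant image. Let $L=\{1,\dots,k\}$ with probability $\varepsilon$, let $L=\{0\}$ with probability $(1+\eta)\varepsilon$, and otherwise let $L$ contain all sites.

The posterior rule marks site $0$ first, so its curve leaves the origin with slope $(1-\varepsilon)/\{\varepsilon c(1)\}$. Mixing the empty report with $\{1,\dots,k\}$ gives slope

$$\frac{k\{1-(1+\eta)\varepsilon\}}{(1+\eta)\varepsilon\,c(k)},$$

which is larger for small $\varepsilon$. ∎

## Appendix B. Proof of Theorem 2

**Part (a).** The increments of $c_t$ are nonnegative and nonincreasing. By summation by parts, the first sum in $\ell$ is a nonnegative combination of the functions $\sum_{i\le k}r_{[i]}^2$. Each is a maximum of convex functions, so $\ell$ is convex.

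Write $S_\zeta=\{r>\zeta\}$, with operating point $(x_\zeta,y_\zeta)$. Integrating each indicator gives

$$\ell(r,L)=2\int_0^1\bigl[\zeta\,c_t(\mathrm{FP}(S_\zeta))+(1-\zeta)\{t-\mathrm{TP}(S_\zeta)\}\bigr]d\zeta .$$

With $h$ as in Lemma 1, let $g(\zeta)=h(\zeta)-\{(1-\zeta)y_\zeta-\zeta x_\zeta\}\ge0$. For $r^*$, this function vanishes almost everywhere by Appendix A. Hence

$$\Delta=2\int_0^1g(\zeta)\,d\zeta\ge0 .$$

If $\Delta=0$, then $g=0$ almost everywhere, and $r$ is ideal by Lemma 1.

**Part (b).** Let $(x^j,y^j)$ be the operating point of $\{r^K\ge j\}$. For $1\le j\le K$, it is the average of $(x_\zeta,y_\zeta)$ over $\zeta\in((j-1)/K,\,j/K)$. The values $j=0$ and $j=K+1$ give the full and the empty report. The curve of $r^K$ is the polygon through these points.

Let $(x,y)$ be the operating point of any report. For every $\zeta$,

$$(1-\zeta)(y-y_\zeta)+\zeta(x_\zeta-x)\le g(\zeta).$$

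Changing the coefficient $\zeta$ by at most $1/K$ changes the left side by at most $M/K$. Put $\bar\zeta=j/K$, and average over either cell adjacent to $\bar\zeta$. This gives

$$(1-\bar\zeta)(y-y')+\bar\zeta(x'-x)\le K\Delta/2+M/K=\gamma \tag{3}$$

for $(x',y')=(x^j,y^j)$ and for $(x',y')=(x^{j+1},y^{j+1})$. In the two boundary cases, the full report with $\bar\zeta=0$ and the empty report with $\bar\zeta=1$, the left side is nonpositive. So (3) holds along the whole $j$th segment, for every $j=0,\dots,K$.

Along the polygon, $x'+y'$ runs continuously from $0$ to $M$, and $0\le x+y\le M$. Choose a point with $x'+y'=x+y$. Then $x'-x=y-y'$, and by (3) this common value is at most $\gamma$. Taking the supremum over reports proves the bound.

For the stated $K$, we have $\gamma\le\sqrt{2M\Delta}+\Delta/2$. Since $\Delta\le E\,\ell(r,L)\le M$, this is at most $2\sqrt{M\Delta}$. ∎

## Appendix C. Proof of Theorem 3

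**Part (a).** Let $c$ be common and concave. For $1\le j\le k\le d$, we have $c(j)\le c(k)\le(k/j)c(j)$. Hence any two values of $c(k)/\sqrt k$ on $\{1,\dots,d\}$ differ by a factor at most $\sqrt d$. So for some $a>0$,

$$a\sqrt k\le c(k)\le a\sqrt d\,\sqrt k,\qquad 0\le k\le d .$$

A report with operating point $(x,y)$ for $c$ has $E\sqrt{\mathrm{FP}}\le x/a$. Along the ideal rule for $\sqrt k$, there is therefore a report with $E\sqrt{\mathrm{FP}}\le x/a$ and ordinate at least $y$. Its abscissa for $c$ is at most $\sqrt d\,x$.

**Part (b).** There are two equally likely images. On the first, one lesion lies at a uniformly random site. On the second, site $1$ has a lesion with probability $d^{-1/2}$, and otherwise there is no lesion. Put $y_0=d^{-1/2}/2$.

Marking site $1$ on the second image gives ordinate $y_0$ and FROC abscissa $(\sqrt d-1)y_0$. Marking all sites on the first image, with probability $d^{-1/2}$, gives ordinate $y_0$ and AFROC1 abscissa $y_0$.

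A rule that is $\rho$-ideal for both curves has two reports matching these ordinates, each within a factor $\rho$ in its own abscissa. The reports are nested, so the smaller one satisfies

$$y\ge y_0,\qquad E\,\mathrm{FP}\le\rho(\sqrt d-1)y_0,\qquad P(\mathrm{FP}\ge1)\le\rho y_0 .$$

Split $y=y_1+y_2$ by image. Each mark on the first image is $d-1$ times as likely to be false as true, so $E\,\mathrm{FP}\ge(d-1)y_1$. On the second image only site $1$ contributes to $y_2$, so $P(\mathrm{FP}\ge1)\ge(\sqrt d-1)y_2$. Therefore

$$1\le\frac{\rho}{\sqrt d+1}+\frac{\rho}{\sqrt d-1}=\frac{2\rho\sqrt d}{d-1}.\qquad ∎$$

## Appendix D. Proof of Theorem 4

**Part (a).** A randomized report is a measurable map from images to the simplex on the $2^d$ sets of sites. These maps form a weak\*-compact set on which $x$ and $y$ are continuous, so $R^*(x)$ is attained.

Fix $n$, and put $x_j=e^{j/n}$ for $j\in\mathbb Z$. Choose reports $S_j$ with $x(S_j)\le x_j$ and $y(S_j)=R^*(x_j)$. Let $V$ be independent and uniform on $\{0,\dots,n-1\}$, and define

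$$r_s=-\inf\{j:\ j\equiv V\ (\mathrm{mod}\ n),\ s\in S_j\}.$$

Let $x_{i-1}<x\le x_i$. The report $\{r\ge-(i+n-1)\}$ is the union of the $S_j$ with $j\equiv V$ and $j\le i+n-1$. One of these indices is at least $i$. Since TP is monotone in the report, the ordinate is at least $R^*(x_i)\ge R^*(x)$.

Whether a mark is false does not depend on the other marks, and concave penalties are subadditive. The abscissa is therefore at most

$$\frac1n\sum_{j\le i+n-1}x_j=\frac{e\,x_{i-1}}{n(1-e^{-1/n})}\le\frac{e}{n(1-e^{-1/n})}\,x .$$

The last factor tends to $e$ as $n\to\infty$.

**Part (b).** We first work on the line. Fix $N\ge2$ and points $-1=b_0<b_1<\dots<b_N=1$. Include a site $s_k\in(b_{k-1},b_k)$ for each $k$, and allow any further sites. A mark in $(-1,1)$ has *level* $k$ if it lies in $(b_{k-1},b_k]$. All other marks are *outer*.

Let $\eta>0$ be small, put $\varepsilon=\eta^{N+1}$, and let $X$ be constant. The lesions are as follows.

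- For $j=2,\dots,N$, with probability $\eta^j$, $L=\{0,\ b_{j-1}+1\}$. Every mark in $(-1,1)$ hits the first lesion. It hits the second exactly when its level is at least $j$.
- For $k=1,\dots,N$, with probability $\varepsilon k$, $L=\{b_{k-1}-1,\ b_k+1\}$. A mark in $(-1,1)$ is false exactly when it lies in $[b_{k-1},b_k]$.
- With the remaining probability, which is at least $1/2$, $L=\{0\}$. Every outer mark is false.

Let $\Lambda(S)$ be the sum of the distinct levels present in $S$. Every report satisfies

$$x(S)\ge c(1)\left\{\varepsilon\,E\Lambda(S)+\tfrac12P(S\text{ has an outer mark})\right\}. \tag{4}$$

The report $\{s_k\}$ has abscissa $c(1)\varepsilon k$. Its expected number of missed lesions is at most

$$\sum_{j>k}\eta^j+\varepsilon N(N+1)\le(2+2N^2)\eta^{k+1}.$$

Suppose that a $\rho$-ideal rule exists. For $k=2,\dots,N$, it has a report $S_k$ with abscissa at most $\rho c(1)\varepsilon k$ and the same bound on missed lesions. By (4),

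$$E\Lambda(S_k)\le\rho k,\qquad P(S_k\text{ has an outer mark})\le2\rho\varepsilon N .$$

If $S_k$ has neither an outer mark nor a mark of level at least $k$, it misses the lesion $b_{k-1}+1$. That lesion is present with probability $\eta^k$, independently of the report. So this failure has probability at most $(2+2N^2)\eta$.

Let $\mathcal G$ be the event that every $S_k$ has a mark of level at least $k$ and no outer mark. For fixed $N$ and $\rho$, we have shown that $P(\mathcal G)\to1$ as $\eta\to0$, uniformly over $\rho$-ideal rules.

The reports $S_k$ are nested, so their marks can be listed with each $S_k$ an initial segment. On $\mathcal G$, let $\beta_1<\dots<\beta_I=N$ be the successive record values of the level along the list, and put $\beta_0=1$. The report $S_k$ contains every record up to the first one that is at least $k$. Hence

$$\Lambda(S_k)\ge B(k):=\sum_{i:\ \beta_{i-1}<k}\beta_i .$$

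Using $z\ge e\log z$ for $z\ge1$,

$$\int_1^N\frac{B(\lceil u\rceil)}{u^2}\,du=\sum_{i=1}^I\beta_i\left(\frac1{\beta_{i-1}}-\frac1N\right)\ge e\log N-\frac{B(N)}N .$$

Take expectations on $\mathcal G$, and use $E\{B(k)1_{\mathcal G}\}\le\rho k$ and $\lceil u\rceil\le u+1$. This yields

$$P(\mathcal G)\,e\log N\le\rho(\log N+2).$$

For $\rho<e$, this is false when $N$ is large and $\eta$ is then small enough.

In higher dimensions, place the lesions and the sites $s_k$ on a line, and define levels by orthogonal projection onto it. A mark hits only lesions that its projection also hits. The bound (4) and the lower bound on missed lesions therefore remain valid, and the proof is unchanged. ∎

## Appendix E. Proof of Corollary 1

On a negative subject every mark is false. Given $X$, every nonempty report therefore has expected penalty $\pi_0(X)$. Its expected number of hits is at most $m(X)$, with equality for the full report. It is thus $\zeta$-optimal to mark all sites when $(1-\zeta)m(X)>\zeta\pi_0(X)$, and none otherwise. Lemma 1 gives (a).

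For (b), the highest rating on each subject is unchanged. So at each threshold the abscissa is unchanged, while the report can only grow. This holds at both ends of every tie segment, and hence along the whole curve. ∎
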